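# A Little Memory Buys Little: The Validity–Diversity Frontier of Finite-State Samplers under a Sum Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Banayeeanzade et al. (2026) proved that temperature sampling from a geometric ranked model loses diversity exponentially in the number of branching steps, provided that the number of valid tokens does not depend on the prefix. Their experiments on a sum-constrained task suggested that the conclusion extends further. We determine the frontier for that task, in which $d$ tokens with bounded integer costs must respect a binding budget proportional to $d$. Among samplers with $M$ states, updated deterministically from the generated tokens, the best diversity at validity $1-\epsilon\ge1/2$ is, up to a constant factor,

$$\exp\Big(-\Theta\big(\min\{\sqrt{d\ln(1/\epsilon)},\ d/M^2\}\big)\Big).$$

For fixed $\epsilon\in(0,1)$ and $M=o(d^{1/4})$, we find the leading constant in the exponent and show that memoryless temperature sampling attains it. The threshold $d^{1/4}$ is sharp. For samplers that read only the last $\ell$ tokens, the displayed law holds with $\ell$ in place of $M^2$, up to a logarithmic factor in the exponent. We also show that in the original geometric model, at fixed validity and with sharpness bounded above and below, prefix-dependent branching reduces the unavoidable exponent from order $d$ to order $\sqrt d$.

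## 1 Introduction

A useful generator should produce valid outputs and spread its probability evenly over them. Banayeeanzade et al. [1] trace the conflict between these goals to the next-token distributions. Their Theorem 5.2 considers probabilities that decay geometrically in rank, with the valid tokens ranked first. It shows that validity $1-\epsilon$ forces diversity at most $e^{-c(\epsilon)m}$ after $m$ branching steps.

The theorem assumes *invariant branching*: all valid prefixes of the same length have equally many valid next tokens. The authors also test a task that violates this assumption, in which a model must produce random integers subject to a constraint on their sum. At lengths two to four the trade-off is even stronger, which they take as evidence that the theorem applies more broadly.

This task has a feature that the assumption excludes. An expensive token can be paid for by a cheap one later, so local errors may cancel. A decoder that remembers its spending can also correct them. This raises the question studied here:

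> *How much diversity must be lost when validity depends on the prefix, and how much of the prefix must a sampler remember to lose less?*

First, the loss need not compound exponentially. At any fixed validity below one, a memoryless sampler achieves diversity $e^{-O(\sqrt d)}$ on the sum-constrained task of length $d$. It leaves about $\sqrt d$ of the budget unused as a safety margin, and pays only for that margin.

Second, the margin is hard to remove. One might expect a coarse record of past spending to recover part of it. We prove that no sampler with $o(d^{1/4})$ deterministically updated states improves even the leading constant of the loss, however its conditionals are chosen. Beyond $d^{1/4}$ states, the loss falls as $d/M^2$ until it is bounded.

**Contributions.**

1. We show that Theorem 5.2 of [1] fails without invariant branching, even when every step branches. At fixed validity, with sharpness bounded above and below, the correct universal exponent is $\sqrt d$ (Proposition 4.1).
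2. For the sum-constrained task, we determine the optimal loss of deterministic-update samplers up to constants, simultaneously in the length, the number of states, and every validity level from $1/2$ to $1$ (Theorem 5.1). We obtain the exact leading constant for fixed $\epsilon\in(0,1)$ and $M=o(d^{1/4})$ (Theorem 5.2).
3. We prove the corresponding frontier for sliding windows, up to a logarithmic factor (Theorem 5.3).

## 2 Related Work

**Diversity and decoding.** We take the definitions of validity and diversity, the geometric model, and the task from [1]. Mirostat [2] uses feedback from past tokens to control surprisal. Sima et al. [11] maximize entropy under a cross-entropy budget when the conditionals arrive online. Their loss comes from not knowing future conditionals. Our samplers know the whole task in advance and are limited in what they remember.

**Memory under exact constraints.** Confining a running sum to $M$ values is a classical coding construction, with rate loss of order $M^{-2}$ [5]. The closest recent work is that of Zhang and Alanwar [13] on exact-support generation under conservation constraints. They give bounds at each fixed width and an $M^{-2/r}$ law for constraints of rank $r$, with the block length sent to infinity first. The exponent $2$ for exact constraints is therefore not new. Our lower bounds allow invalid outputs and hold when $M$ grows with $d$. The $d^{1/4}$ threshold appears only when both are allowed. Feng and Meng [7] study related memory requirements for prediction and generation under a loss budget.

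**Second-order coding and streaming.** Square-root corrections for independent sources go back to Strassen [12]. Hayashi [8] found a divergence of order $\sqrt d$ between optimally compressed data and the uniform distribution. Our memoryless calculations adapt these ideas, and the new step is the converse for samplers with memory. The coin problem [3, 4] shows that small programs have difficulty tracking random sums, and the cube root in Lemma B.2 parallels the $n^{-1/3}$ threshold of Braverman, Garg and Zamir [4]. Our samplers can also steer the sum that they track. The proofs use Lindeberg's telescoping method and the chain approach to Littlewood–Offord bounds [6, 9].

## 3 Preliminaries

**Definition 3.1 (Validity, diversity and loss).** Let $V$ be a finite set of valid sequences, $p$ a distribution on sequences, and $\tilde p=p(\cdot\mid V)$. As in [1],

$$\mathrm{Val}(p)=p(V),\qquad \mathrm{Div}(p)=e^{H(\tilde p)}/|V|.$$

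The *loss* is $L(p)=-\ln\mathrm{Div}(p)=\mathrm{KL}(\tilde p\,\|\,U)$, where $U$ is uniform on $V$.

**Definition 3.2 (Sum-constrained task).** Fix a finite vocabulary $\mathcal V$ with costs $w:\mathcal V\to\{0,\dots,b\}$. The costs include $0$ and have greatest common divisor $1$. Fix $\mu$ strictly between $0$ and the average cost of a token. Put

$$S_t=\sum_{j\le t}w(y_j),\qquad N=\lfloor\mu d\rfloor,\qquad V=\{y\in\mathcal V^d:S_d\le N\}.$$

Digits with $w(v)=v$ give the constrained prompt in Appendix C.1 of [1]. The condition on $\mu$ makes the budget binding.

Let $\pi_\beta(v)\propto e^{-\beta w(v)}$, with inverse temperature $\beta>0$. For digits this is a geometric ranked distribution, truncated to the digits. It is order calibrated in the sense of [1], because the valid next tokens are always the cheapest ones. Let $\lambda>0$ be the unique value at which $\pi:=\pi_\lambda$ has mean cost $\mu$, and let $\sigma^2$ be its cost variance.

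**Definition 3.3 (Samplers with limited memory).** An *$M$-state sampler* has at most $M$ states at each position. From a fixed state $s_0$, it draws $y_t\sim p_t(\cdot\mid s_{t-1})$ and sets $s_t=F_t(s_{t-1},y_t)$. An *$\ell$-window sampler* draws $y_t$ from a distribution determined by $t$ and the last $\ell$ tokens. We write $L_M^*(d,\epsilon)$ and $L_\ell^{\mathrm{win}}(d,\epsilon)$ for the infimum of $L(p)$ over these classes, subject to $\mathrm{Val}(p)\ge1-\epsilon$.

The distributions $p_t$ and maps $F_t$ are arbitrary and may depend on the task, $d$ and $\epsilon$. The definition covers a prefix-independent model with any $M$-state rule for choosing temperatures, cutoffs or logit biases. It also covers a recurrent model with $\log_2M$ bits of state.

Unless stated otherwise, positive constants $c,C$ depend only on $(\mathcal V,w,\mu)$ and may change between lines. We assume that $d$ exceeds such a constant.

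## 4 Exponential Compounding Fails: Variable branching gives a square-root law

We begin in the model of [1, Appendix F]. Identify tokens with their ranks $0,1,2,\dots$, and let

$$p(y)=\prod_{t=1}^d(1-q_t)q_t^{y_t}.$$

The ratios $q_t$ include the effect of temperature.

**Proposition 4.1 (Square-root law).** *Fix $\epsilon\in(0,1)$ and $q_0\in(0,1/2]$. The constants below depend only on these two numbers.*

1. *Let $q_t=1/2$ and $N=d+\lceil\sqrt{2d/\epsilon}\rceil$. Let $V$ consist of the sequences with $y_t\le\max\{1,N-\sum_{j<t}y_j\}$ for all $t$. At every step, every valid prefix has at least two valid next tokens, and these occupy the top ranks. Nevertheless,*
$$\mathrm{Val}(p)\ge1-\epsilon,\qquad \mathrm{Div}(p)\ge e^{-C\sqrt d}.$$
2. *If all $q_t\in[q_0,1-q_0]$, then every finite valid set with $\mathrm{Val}(p)\ge1-\epsilon$ has $\mathrm{Div}(p)\le Ce^{-c\sqrt d}$.*

**Interpretation.** The example meets every hypothesis of Theorem 5.2 of [1] except invariant branching: its number of valid tokens varies between $2$ and $N+1$. Part 2 shows that diversity still vanishes, so a weaker form of the theorem survives. The proof is in Appendix A.

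## 5 Small Memory Fails: Feedback starts to pay at $d^{1/4}$ states

### 5.1 How much diversity can $M$ states buy?

We return to the task of Definition 3.2 and make no assumption on the order or shape of the conditionals. We use the convention $\ln(1/0)=\infty$.

**Theorem 5.1 (Validity–diversity–memory frontier).** *For every $M\ge1$ and $\epsilon\in[0,1/2]$,*

$$c\min\Big\{\sqrt{d\ln\tfrac1\epsilon},\frac d{M^2}\Big\}-1\ \le\ L_M^*(d,\epsilon)\ \le\ C\min\Big\{\sqrt{d\ln\tfrac1\epsilon},\frac d{M^2}\Big\}+C.$$

**Interpretation.** One of two simple strategies is always optimal up to constants. The first ignores the prefix and lowers the temperature to leave a safety margin. The second tracks spending exactly and keeps it in a band of $M$ values. Thus exponential collapse is unavoidable exactly when $M=O(1)$ and $\epsilon=e^{-\Omega(d)}$. Constant diversity requires, and is achieved with, order $\sqrt d$ states, even if half of the outputs may be invalid. The proof is in Appendix C.

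### 5.2 Below the threshold, temperature is asymptotically optimal

Theorem 5.1 leaves room for small memory to gain a constant factor in the loss. The next theorem excludes this. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 5.2 (Exact leading constant).** *Fix $\epsilon\in(0,1)$ and put $z=\Phi^{-1}(1-\epsilon)$. If $M=o(d^{1/4})$, then*

$$L_M^*(d,\epsilon)=\Big(z+\frac{\varphi(z)}{1-\epsilon}+o(1)\Big)\lambda\sigma\sqrt d.$$

*Independent sampling from $\pi_\beta$, for a suitable $\beta=\beta(d,\epsilon)$, attains this asymptotic value. If instead $M/d^{1/4}\to\infty$, then $L_M^*(d,0)=o(\sqrt d)$.*

**Interpretation.** A sampler with loss $O(\sqrt d)$ must keep most conditionals close to $\pi$. With too few states, it then cannot detect the accumulated sampling noise. After we discard runs that deviate too much, its total cost is asymptotically a shift of its own choosing plus an independent Gaussian of variance $\sigma^2d$. The best shift is a constant, and a single temperature supplies it. The proof is in Appendix D.

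### 5.3 When memory is a sliding window

A window of length $\ell$ has exponentially many states, so Theorem 5.1 says little about it directly. The same method gives a much stronger bound.

**Theorem 5.3 (Sliding windows).** *For $1\le\ell\le d$ and $\epsilon\in[0,1/2]$,*

$$c\min\Big\{\sqrt{d\ln\tfrac1\epsilon},\frac d\ell\Big\}-1\ \le\ L_\ell^{\mathrm{win}}(d,\epsilon)\ \le\ C\min\Big\{\sqrt{d\ln\tfrac1\epsilon},\frac{d\ln(2\ell)}\ell\Big\}.$$

**Interpretation.** On this task, the last $\ell$ tokens are worth about as much as a counter with $\sqrt\ell$ values. For fixed $\epsilon\in(0,1/2]$, windows of length $O(\sqrt d)$ do not change the order of the loss, and constant diversity needs $\ell=\Omega(d)$. The proof is in Appendix C.

## 6 Future Work

For the sum-constrained task, these results tie the unavoidable loss to the memory of the sampler. Three questions remain open. First, for fixed $\epsilon$ and $d^{1/4}\ll M\ll d^{1/2}$, we conjecture that the band construction has the optimal leading constant. Second, our lower bounds require the state to be a function of the prefix, and privately randomized states may behave differently. Third, with several budgets a sampler must decide which ones to track, which may produce several thresholds.

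## References

[1] A. Banayeeanzade, Q. Yang, D. Tarsadiya, F. Bahrani, L. Blas, A. Samuel, R. Jia, M. Razaviyayn, S. P. Karimireddy. Sampling more, getting less: Calibration is the diversity bottleneck in LLMs. arXiv:2605.11128, 2026.

[2] S. Basu, G. S. Ramachandran, N. S. Keskar, L. R. Varshney. Mirostat: A neural text decoding algorithm that directly controls perplexity. ICLR, 2021.

[3] M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[4] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS, 2021.

[5] T.-M. Chien. Upper bound on the efficiency of dc-constrained codes. *Bell System Technical Journal* 49, 1970.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS* 51, 1945.

[7] P. Feng, C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[8] M. Hayashi. Second-order asymptotics in fixed-length source coding and intrinsic randomness. *IEEE Transactions on Information Theory* 54, 2008.

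[9] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1, 1966.

[10] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[11] J. Sima, N. Papagiannis, A. Grama, W. Szpankowski. Information-theoretic foundations of online temperature sampling. arXiv:2610.15043, 2026.

[12] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. *Transactions of the Third Prague Conference on Information Theory*, 1962.

[13] Z. Zhang, A. Alanwar. The cost of conservation: Coordination-memory laws for exact-support generation. arXiv:2609.26126, 2026.

## A Analysis of Proposition 4.1

**Part 1.** Write $S_t=\sum_{j\le t}y_j$. Then $p(y)=2^{-d-S_d}$, and $S_d$ has mean $d$ and variance $2d$. Since $V$ contains $\{S_d\le N\}$, Chebyshev's inequality gives $\mathrm{Val}(p)\ge1-\epsilon$.

Classify $y\in V$ by the last $t\in\{0,\dots,d\}$ with $S_t\le N$. All later tokens lie in $\{0,1\}$, so

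$$|V|\le\sum_{t=0}^d\binom{N+t}{t}2^{d-t}\le(d+1)2^{N+d}.$$

Hence

$$L(p)=\mathbb E_{\tilde p}\ln\big(|V|\tilde p(Y)\big)\le\ln\frac{d+1}{1-\epsilon}+\frac{\ln2}{1-\epsilon}\,\mathbb E_p|N-S_d|\le C\sqrt d.$$

**Part 2.** Put $W=\ln(|V|\tilde p(Y))$. Under $\tilde p$, we have $\mathbb EW=L(p)$ and $\mathbb Ee^{-W}=1$. The negative part of $W$ therefore has mean at most $1$, so $\mathbb E|W|\le L(p)+2$. By Markov's inequality, $\ln p(Y)$ lies in a fixed interval of length $4(L(p)+2)$ with $p$-probability at least $(1-\epsilon)/2$.

Under $p$, the variable $\ln p(Y)$ is a sum of $d$ independent terms with variances bounded below and third absolute moments bounded above. By the Berry–Esseen theorem [10, Chapter V], the interval has probability at most $C(L(p)+1)/\sqrt d$. Thus $L(p)+1\ge c\sqrt d$. ∎

## B Tools for the Lower Bounds

### B.1 Setup and notation

Let $P=\pi^{\otimes d}$, and call $Z=N-S_d$ the *slack*. The costs have lattice span one, so the local limit theorem [10, Chapter VII] gives, for integers $x$,

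$$P(S_n=x)\le\frac C{\sqrt n}\quad(n\ge1),\qquad P(S_n=x)\ge\frac c{\sqrt n}\quad(n\ge n_0,\ |x-\mu n|\le2\sqrt n).\tag{1}$$

We can write $P(y)=\omega e^{\lambda Z(y)}$ with $\omega$ independent of $y$. By (1),

$$|V|=\omega^{-1}\sum_{r\ge0}e^{-\lambda r}P(Z=r)=\Theta\big(1/(\omega\sqrt d)\big).$$

Therefore, for $y\in V$,

$$c\sqrt d\,e^{-\lambda Z(y)}P(y)\le U(y)\le C\sqrt d\,e^{-\lambda Z(y)}P(y).\tag{2}$$

For a sampler $p$, let $\delta_t$ be the total variation distance between $p(\cdot\mid y_{<t})$ and $\pi$. In both of our classes it is a function of $s_{t-1}$, where the state of a window sampler is its window.

**Lemma B.1 (Small loss limits slack and steering).** *Let $\mathrm{Val}(p)>0$ and $L=L(p)$.*

1. $\mathrm{KL}(\tilde p\|P)+\lambda\mathbb E_{\tilde p}Z\le L+\frac12\ln d+C$.
2. $\mathbb E_{\tilde p}Z\le C(L+1)$, *and* $\mathrm{KL}(\tilde p_{\le T}\|P_{\le T})\le L+C$ *for* $T\le d/2$.
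3. $\mathbb E_{\tilde p}\sum_{t\le T}\delta_t^2\le\ln(1/\mathrm{Val}(p))+\mathrm{KL}(\tilde p_{\le T}\|P_{\le T})$ *for* $T\le d$.

*Proof.* For Part 1, take logarithms in the upper bound of (2) and average under $\tilde p$.

By (1) and (2), $U(Z=r)\le Ce^{-\lambda r}$. The variational inequality for relative entropy gives

$$\tfrac\lambda2\mathbb E_{\tilde p}Z\le L+\ln\mathbb E_Ue^{\lambda Z/2}\le L+C.$$

Summing (2) over the last $d-T\ge d/2$ tokens and applying (1) to their cost gives $U(y_{\le T})\le CP(y_{\le T})$. Since $\mathrm{KL}(\tilde p_{\le T}\|U_{\le T})\le L$, Part 2 follows.

For Part 3, let $\tilde p_t$ and $p_t$ be the conditionals at a given prefix. The triangle and Pinsker inequalities give $\delta_t^2\le\mathrm{KL}(\tilde p_t\|p_t)+\mathrm{KL}(\tilde p_t\|\pi)$. Sum using the chain rule, and note that $\mathrm{KL}(\tilde p\|p)=\ln(1/\mathrm{Val}(p))$. ∎

### B.2 Discarding runs that steer too much

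Lemma B.1 controls only valid runs, and conditioning on validity destroys the finite-state structure. We avoid this conditioning by adding one state.

Fix $T\le d$ and $R\ge1$. The *killed chain* follows the sampler, except that after emitting token $t\le T$ it moves to an absorbing state $\dagger$ with probability $\delta_t^2/R$, independently of that token. In $\dagger$ it emits from $\pi$, and we set $\delta_t=0$. Let $\mathcal A$ be the event that it is never killed. The probability of being killed is $R^{-1}\mathbb E\sum_{t\le T}\delta_t^2$, so

$$\mathbb E\sum_{t\le T}\delta_t^2\le R.\tag{3}$$

Also, $\Pr(\mathcal A,Y=y)=p(y)\prod_{t\le T}(1-\delta_t^2/R)$. Hence, for a set $E$ of sequences,

$$\begin{aligned}\Pr(\mathcal A,Y\in E)&\le p(E),\\ \Pr(\mathcal A,Y\in E)&\ge\mathrm{Val}(p)\Big(\tilde p(E)-R^{-1}\mathbb E_{\tilde p}\sum_{t\le T}\delta_t^2\Big).\end{aligned}\tag{4}$$

### B.3 Few states cannot cancel Gaussian noise

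A *chain* is a process $(Y_t,s_t)$ with fixed $s_0$, in which the law of $(Y_t,s_t)$ given the past $\mathcal F_{t-1}$ depends only on $t$ and $s_{t-1}$. Killed chains are examples. Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and let $\delta_t$ be the total variation distance of the conditional law of $Y_t$ from $\pi$. Define

$$u_t=\mathbb E_{t-1}w(Y_t)-\mu,\qquad D_t=\sum_{j\le t}u_j.$$

**Lemma B.2 (Gaussian factor).** *Consider a chain of length $n$ with at most $M$ states per position. Suppose that $\mathbb E\sum_t\delta_t^2\le R$, where $R\ge1$ and $M^2R\le n$. Let $f$ be a complex function with $|f|\le1$, let $\tau\in\mathbb R$, and put $\theta=\tau/(\sigma\sqrt n)$. Then*

$$\Big|\mathbb E\big[f(s_n)e^{i\theta(S_n-\mu n)}\big]-e^{-\tau^2/2}\,\mathbb E\big[f(s_n)e^{i\theta D_n}\big]\Big|\le C|\tau|(1+\tau^2)\Big(\frac{M^2R}n\Big)^{1/6}.$$

*Proof.* We have $|u_t|\le b\delta_t$ and $\sum_t\mathbb E\delta_t\le\sqrt{nR}$. Define

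$$h_t=\mathbb E\big[f(s_n)e^{i\theta(D_n-D_t)}\mid\mathcal F_t\big],\qquad \xi_t=h_t-\mathbb E_{t-1}h_t.$$

By the Markov property, $h_t$ is a function of $s_t$. Moreover, $|h_t|\le1$ and $\mathbb E_{t-1}h_t=e^{-i\theta u_t}h_{t-1}$. The process $H_t=e^{i\theta D_t}h_t$ is a martingale bounded by $1$, with increments $e^{i\theta D_t}\xi_t$. Thus $\sum_t\mathbb E|\xi_t|^2\le1$.

*Step 1: the martingale moves little.* Put $\rho_t(s)=\Pr(s_{t-1}=s)$ and $a_t(s)=\mathbb E[|\xi_t|\mid s_{t-1}=s]$. Then

$$\sum_{t,s}\rho_t(s)a_t(s)^2\le1.\tag{5}$$

Run an independent copy of the chain, marked by primes, and let $\Gamma_t=\mathbb E|h_t-h_t'|\in[0,2]$. Condition on the two states at time $t-1$. By Jensen's inequality, the expected distance at time $t$ is at least the distance between the two conditional means. If both states equal $s$, those means coincide, while the expected distance is $\mathbb E|\xi_t-\xi_t'|\ge a_t(s)$. This last inequality holds because $\xi_t'$ is conditionally independent of $\xi_t$ and centered. Finally, $|\mathbb E_{t-1}h_t-h_{t-1}|\le b|\theta|\delta_t$. Together these facts give

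$$\Gamma_t\ge\Gamma_{t-1}-2b|\theta|\,\mathbb E\delta_t+\sum_s\rho_t(s)^2a_t(s).$$

Summing over $t$,

$$\sum_{t,s}\rho_t(s)^2a_t(s)\le2+2b|\theta|\sqrt{nR}\le C(1+|\tau|)\sqrt R.\tag{6}$$

There are at most $nM$ pairs $(t,s)$. Apply Hölder's inequality to $\rho a=(\rho a^2)^{1/3}(\rho^2a)^{1/3}\cdot1$, using (5) and (6):

$$\sum_t\mathbb E|\xi_t|\le C\big((1+|\tau|)\sqrt R\,nM\big)^{1/3}.\tag{7}$$

*Step 2: it decouples from the noise.* Let $X_t=w(Y_t)-\mu-u_t$. These martingale differences satisfy $|X_t|\le b$ and $|\mathbb E_{t-1}X_t^2-\sigma^2|\le3b^2\delta_t$. Taylor expansion gives

$$\big|\mathbb E_{t-1}e^{i\theta X_t}-e^{-\theta^2\sigma^2/2}\big|\le C(\theta^2\delta_t+|\theta|^3).$$

Put $G_t=\exp\big(i\theta\sum_{j\le t}X_j-\theta^2\sigma^2(n-t)/2\big)$. The quantity to be bounded is $|\mathbb E[G_nH_n]-G_0H_0|$. The increment $\mathbb E_{t-1}[G_tH_t]-G_{t-1}H_{t-1}$ equals

$$G_{t-1}e^{\theta^2\sigma^2/2}\Big(H_{t-1}\big(\mathbb E_{t-1}e^{i\theta X_t}-e^{-\theta^2\sigma^2/2}\big)+\mathbb E_{t-1}\big[(e^{i\theta X_t}-1)(H_t-H_{t-1})\big]\Big).$$

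The prefactor has modulus at most $1$. The total error is therefore at most

$$C\theta^2\sqrt{nR}+Cn|\theta|^3+b|\theta|\sum_t\mathbb E|\xi_t|.$$

By (7), this is at most

$$C\Big(\tau^2\sqrt{R/n}+|\tau|^3/\sqrt n+|\tau|(1+|\tau|)^{1/3}(M^2R/n)^{1/6}\Big).$$

The claim follows because $1\le R\le M^2R\le n$. ∎

## C Analysis of Theorems 5.1 and 5.3

### C.1 Constructions

The *constant sampler* repeats a token of cost zero. It has one state, validity $1$, and loss at most $d\ln|\mathcal V|$.

**A safety margin.** Let $p=\pi_\beta^{\otimes d}$. On $V$ we have $\tilde p(y)=\omega'e^{\beta Z(y)}\ge\omega'$ for a constant $\omega'$. Hence $\omega'\le1/|V|$, and

$$L(p)\le\beta\,\mathbb E_{\tilde p}Z.\tag{8}$$

Suppose that $\ln(1/\epsilon)\le c_1d$ for a small constant $c_1$. Put $x=b\sqrt{d\ln(1/\epsilon)/2}$, and choose $\beta$ so that $\mathbb E_pS_d=N-x$. This mean is at least $\mu d/2$, so $\beta\le C$. Hoeffding's inequality gives validity at least $1-\epsilon$. Since $\epsilon\le1/2$, (8) gives

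$$L(p)\le2\beta(x+b\sqrt d)\le C\sqrt{d\ln(1/\epsilon)}.$$

If $\ln(1/\epsilon)>c_1d$, the constant sampler satisfies the same final bound.

**A band.** Let

$$V'=\{y:S_d=N,\ |S_t-\mu t|\le(M-1)/2\text{ for all }t\}.$$

The number of completions of a feasible prefix depends only on $(t,S_t)$, and $S_t$ takes at most $M$ values. Thus, if $V'$ is nonempty, the uniform distribution on $V'$ is an $M$-state sampler with validity $1$. By (2), its diversity is $U(V')\ge c\sqrt d\,P(V')$.

We claim that there is a constant $K$ such that, for large $n$, $n\le n'\le2n$, and integers $x$ with $|x-\mu n'|\le2\sqrt n$,

$$P\Big(S_{n'}=x,\ \max_{t\le n'}|S_t-\mu t|\le K\sqrt n\Big)\ge c/\sqrt n.\tag{9}$$

Without the condition on the maximum, this is (1). Suppose that $S_{n'}=x$ and the condition fails. Then either a centered initial sum in the first half, or a centered final sum in the second half, exceeds $(K-2)\sqrt n$ in modulus. By Kolmogorov's inequality, each of these two events has probability at most $C/(K-2)^2$. Given the half concerned, the other half produces the required total with probability at most $C/\sqrt n$. Taking $K$ large proves (9).

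Let $n=\min\{d,\lfloor((M-1)/(2K+2))^2\rfloor\}$. If $n$ is too small for (9), then $M$ is bounded and the constant sampler suffices. Otherwise, divide the positions into $k=\lfloor d/n\rfloor$ blocks with lengths in $[n,2n]$. Require $|S_t-\mu t|\le\sqrt n$ at block ends, the deviation bound of (9) within each block, and $S_d=N$. All such paths lie in $V'$.

Summing (9) over the permitted endpoints, each block before the last succeeds with conditional probability at least $c$. The last succeeds with conditional probability at least $c/\sqrt d$. Thus $P(V')\ge c^k/\sqrt d$, and the loss is at most $Ck\le C(1+d/M^2)$.

**A window.** Divide the positions into $k=\lceil d/\ell\rceil$ nearly equal blocks, each of length at most $\ell$. Let $V''$ require $S_t=\lfloor\mu t\rfloor$ at every block end. The uniform distribution on $V''$ has independent blocks, so it is an $\ell$-window sampler with validity $1$. For large $\ell$, (1) gives $P(V'')\ge(c/\sqrt\ell)^k$, and (2) bounds the loss by $C(d/\ell)\ln(2\ell)$. For bounded $\ell$, use the constant sampler.

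This proves both upper bounds.

### C.2 Boundary states leave the block cost uncertain

We treat both classes together, putting $\ell=M^2$ for an $M$-state sampler.

**Lemma C.1.** *There is a constant $\eta\in(0,1/4]$ with the following property. Put $n=\lceil\ell/\eta\rceil$ and $\Delta=\sigma\sqrt n/4$. Consider $n$ consecutive steps among the first $T$ steps of a killed chain, conditioned on their starting state. Suppose that the expected sum of $\delta_t^2$ over these steps is at most $\eta$. Let $B$ be their total cost, and let $B'$ be a conditionally independent copy given the two boundary states. Then $\Pr(|B-B'|\ge\Delta)\ge1/4$.*

*Proof.* Let $s$ be the final state and $\theta=2/(\sigma\sqrt n)$. We first show that, for small $\eta$,

$$|\mathbb E[f(s)e^{i\theta B}]|\le1/4\quad\text{whenever }|f|\le1.\tag{10}$$

For an $M$-state sampler, the killed chain has at most $2M$ states. Lemma B.2, with $R=1$ and $\tau=2$, bounds the left side by $e^{-2}+C\eta^{1/6}$.

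For a window sampler, each emission law has divergence at most $C\delta_t^2$ from $\pi$, since $\pi$ has full support. By the chain rule and Pinsker's inequality, the tokens of the block are within total variation $C\sqrt\eta$ of $\pi^{\otimes n}$. The chain is killed during the block with probability at most $\eta$. Otherwise $s$ is a fixed function of the last $\ell$ tokens. The left side of (10) is thus at most

$$2\eta+C\sqrt\eta+|\mathbb E_\pi e^{i\theta w}|^{n-\ell}.$$

Since $n\ge1/\eta$ and $n-\ell\ge(1-\eta)n$, this tends to $e^{-2}$ as $\eta\to0$, uniformly in $\ell$. As $e^{-2}<1/4$, (10) holds in both cases.

Let $\chi(s)=\mathbb E[e^{i\theta B}\mid s]$. Choosing $f$ to cancel its phase gives $\mathbb E|\chi|\le1/4$. Therefore $\mathbb E\cos(\theta(B-B'))=\mathbb E|\chi|^2\le1/4$. When $|B-B'|<\Delta$, we have $1-\cos(\theta(B-B'))\le1/8$. Hence

$$3/4\le1/8+2\Pr(|B-B'|\ge\Delta).\qquad∎$$

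### C.3 Block uncertainty forces a safety margin

Let $\mathrm{Val}(p)\ge1-\epsilon\ge1/2$. Take $\eta,n,\Delta$ from Lemma C.1, and put $k=\lfloor d/(2n)\rfloor$ and $T=kn$. By Lemma B.1, we can choose $R=C(L(p)+1)\ge1$ so that

$$\mathbb E_{\tilde p}Z\le R/8,\qquad \mathbb E_{\tilde p}\sum_{t\le T}\delta_t^2\le R/8.$$

It suffices to show that $R\ge cd/\ell$ or $R^2\ge cd\ln(1/\epsilon)$. We may assume that

$$k\ge4096,\qquad R\le\eta k/32,\qquad 34R/\Delta\le k/64,\tag{11}$$

because the failure of any one of these gives $R\ge cd/\ell$.

Run the killed chain with parameters $T$ and $R$. By (4) and Markov's inequality, the event $\mathcal E=\mathcal A\cap\{N-R\le S_d\le N\}$ has probability at least $3/8$.

*Step 1: many blocks have two well-separated possible costs.* Divide the first $T$ positions into $k$ blocks of length $n$, with costs $B_j$. For each block, independently draw $B_j'$ from the conditional law of $B_j$ given its boundary states. Call the block *separated* if $|B_j-B_j'|\ge\Delta$, and let $\nu$ be the number of separated blocks.

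By (3), the expected number of blocks whose starting state violates the hypothesis of Lemma C.1 is at most $R/\eta\le k/32$. So, with probability at least $15/16$, at least $k/2$ blocks satisfy it. In that case, the conditional probabilities of separation, given the preceding blocks, sum to at least $k/8$.

The difference between $\nu$ and this sum of conditional probabilities is a martingale sum with variance at most $k/4$. By Chebyshev's inequality,

$$\Pr(\nu<k/16)\le1/16+64/k\le1/8.$$

Thus $\Pr(\mathcal E,\ \nu\ge k/16)\ge1/4$.

*Step 2: reduction to one binomial variable.* Reveal all boundary states, the cost $S_d-S_T$, and which blocks are separated. Reveal the unordered pair $\{B_j,B_j'\}$ for each separated block, and $B_j$ for every other block.

Given the boundary states, the pairs $(B_j,B_j')$ and the cost $S_d-S_T$ are independent, and each pair is exchangeable. Consequently, the separated blocks with $B_j>B_j'$ form a uniformly random subset of the separated blocks. Represent this subset as the first $J$ elements of a uniformly random ordering, where $J\sim\mathrm{Bin}(\nu,1/2)$ is independent of the ordering.

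Reveal the ordering too, and call all the revealed information $\mathcal G$. It determines whether $\mathcal A$ occurs. Given $\mathcal G$, the total $S_d$ is a function of $J$ that increases by at least $\Delta$ whenever $J$ increases by one.

Call $\mathcal G$ *good* if $\nu\ge k/16$ and $\Pr(\mathcal E\mid\mathcal G)\ge1/8$. By Step 1, it is good with probability at least $1/8$. For good $\mathcal G$, the event $\mathcal A$ holds and $\nu\ge256$.

*Step 3: the margin is at least of order $\sqrt d$.* Fix a good $\mathcal G$. At most $R/\Delta+1$ values of $J$ put $S_d$ in $[N-R,N]$, and each has probability at most $\nu^{-1/2}$. Hence

$$R/\Delta\ge\sqrt\nu/8-1\ge\sqrt\nu/16\ge1.\tag{12}$$

Since $\Delta^2\nu\ge cnk\ge cd$, this gives $R^2\ge cd$.

*Step 4: a small margin is often exceeded.* Chebyshev's inequality gives $\Pr(J>\nu/2+2\sqrt\nu\mid\mathcal G)\le1/16$. So some value of $J$ at most $\nu/2+2\sqrt\nu$ already yields $S_d\ge N-R$. It follows that $S_d>N$ whenever $J\ge\nu/2+x$, where

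$$x=2\sqrt\nu+R/\Delta+1\le34R/\Delta\le\nu/4$$

by (11) and (12). For $0\le x\le\nu/4$, Stirling's formula gives the standard bound $\Pr(\mathrm{Bin}(\nu,1/2)\ge\nu/2+x)\ge ce^{-Cx^2/\nu}$. Averaging over good $\mathcal G$ and using (4),

$$\epsilon\ge\Pr(\mathcal A,\ S_d>N)\ge ce^{-CR^2/d}.$$

If $\epsilon=0$, this is impossible, so (11) must fail. Otherwise, since $R^2\ge cd$, it gives $\ln(1/\epsilon)\le CR^2/d$. This proves both lower bounds. ∎

## D Analysis of Theorem 5.2

The last assertion of the theorem follows from Theorem 5.1. For the rest, let $\zeta$ be standard normal, and put

$$\bar Z=\frac Z{\sigma\sqrt d},\qquad \psi(a)=\mathbb E(a+\zeta)_+=a\Phi(a)+\varphi(a).$$

The claimed constant is $\kappa=\psi(z)/\Phi(z)$.

**Upper bound.** Fix $z'>z$, and choose $\beta$ so that $p=\pi_\beta^{\otimes d}$ has $\mathbb E_p\bar Z=z'$. Then $\beta\to\lambda$. By the central limit theorem for bounded triangular arrays, $\bar Z$ converges in law to $z'+\zeta$, with bounded second moments. Thus $\mathrm{Val}(p)\to\Phi(z')>1-\epsilon$ and $\mathbb E_{\tilde p}\bar Z\to\psi(z')/\Phi(z')$. Apply (8), and let $z'\downarrow z$ sufficiently slowly.

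**Lower bound.** Consider $M$-state samplers with $\mathrm{Val}(p)\ge1-\epsilon$. We may assume that $L(p)=O(\sqrt d)$. By Lemma B.1(1), it suffices to prove $\mathbb E_{\tilde p}\bar Z\ge\kappa-o(1)$.

*Step 1: the slack has a Gaussian factor.* Parts 1 and 3 of Lemma B.1 give $\mathbb E_{\tilde p}\sum_{t\le d}\delta_t^2=O(\sqrt d)$. Since $M=o(d^{1/4})$, we can choose $R$ with

$$R/\sqrt d\to\infty,\qquad M^2R/d\to0.$$

Run the killed chain with this $R$ and $T=d$. By (4),

$$\Pr(\mathcal A,\ \bar Z\ge0)=\mathrm{Val}(p)-o(1).\tag{13}$$

In particular, $\Pr(\mathcal A)$ is bounded away from zero.

Put $W=(N-\mu d-D_d)/(\sigma\sqrt d)$, and take $\zeta$ independent of the chain. Apply Lemma B.2 with $f(s)=\mathbf 1\{s\ne\dagger\}$. Conditional on $\mathcal A$, the characteristic functions of $\bar Z$ and $W+\zeta$ differ by at most $o(1)\,|\tau|(1+\tau^2)$, uniformly in $\tau$.

Esseen's smoothing inequality [10, Chapter V] states that for distribution functions $F_1,F_2$ with characteristic functions $f_1,f_2$, where $F_2$ has density at most $1$,

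$$\sup_x|F_1(x)-F_2(x)|\le C\int_{-Q}^Q\frac{|f_1(\tau)-f_2(\tau)|}{|\tau|}\,d\tau+\frac CQ\qquad(Q>0).$$

Letting $d\to\infty$ and then $Q\to\infty$, the conditional distribution functions of $\bar Z$ and $W+\zeta$ differ uniformly by $o(1)$. Combining this with (13) and (4), for each fixed $K>0$,

$$\mathbb E[\Phi(W);\mathcal A]=\mathrm{Val}(p)+o(1),\tag{14}$$

$$\mathbb E_p\bar Z_+\ge\int_0^K\Pr(\mathcal A,\bar Z>x)\,dx=\mathbb E[\psi(W)-\psi(W-K);\mathcal A]+o(1).\tag{15}$$

*Step 2: a random shift does not help.* Put $\alpha=\Phi(z)/\varphi(z)$ and $\gamma=\alpha\Phi(z)-\psi(z)$. The derivative of $\psi-\alpha\Phi$ is $\varphi\cdot(\Phi/\varphi-\alpha)$. The ratio

$$\Phi(a)/\varphi(a)=\int_0^\infty e^{ax-x^2/2}\,dx$$

is increasing, so $\psi-\alpha\Phi$ attains its minimum $-\gamma$ at $z$. Its limit at $-\infty$ is zero, so $\gamma\ge0$.

For $K\ge2\alpha$ and every real $a$, we claim that

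$$\psi(a)-\psi(a-K)\ge\alpha\Phi(a)-\gamma-\psi(-K/2).$$

For $a\le K/2$, this follows from the minimum just found and $\psi(a-K)\le\psi(-K/2)$. For $a\ge K/2$, the left side, which increases with $a$, is at least $\psi(K/2)-\psi(-K/2)=K/2\ge\alpha$.

Substitute this inequality into (15) and use (14). Letting $d\to\infty$ and then $K\to\infty$ gives

$$\mathbb E_p\bar Z_+\ge\alpha\,\mathrm{Val}(p)-\gamma-o(1).$$

Since $\mathrm{Val}(p)\ge\Phi(z)$ and $\gamma\ge0$,

$$\mathbb E_{\tilde p}\bar Z\ge\alpha-\frac\gamma{\Phi(z)}-o(1)=\kappa-o(1).\qquad∎$$

## E Limitations

**The memory bounds concern restricted samplers.** A transformer with access to its whole prefix is not subject to a small bound on $M$ or $\ell$. Methods that generate several candidates and select among them are also outside Definition 3.3.

**The results concern long sequences.** The vocabulary, costs and budget rate are fixed, and the constants in Theorems 5.1 and 5.3 are not optimized. The results do not contradict the measurements of [1] at lengths two to four, or their theorem under its stated assumption.
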